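\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{A complete two-parameter dichotomy for the flow shop\\ with job-dependent storage requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-machine flow shop studied here, a job occupies storage from the moment it enters the first machine until it leaves the second, in an amount equal to its first processing time. The makespan is to be minimised subject to a storage capacity $\Omega$. The exact borderline between the NP-hard and the polynomially solvable cases is known in terms of the longest operation. This paper determines it for every pair $(a_{\max},b_{\max})$ of largest processing times on the two machines. The borderline is an explicit piecewise linear function $F$ with infinitely many pieces. If $\Omega\ge F(a_{\max},b_{\max})$, a schedule attaining Johnson's lower bound can be found in $O(n\log n)$ time. Below $F$ the problem is NP-hard, whatever the ratio of the two parameters.
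\end{abstract}

\section{Introduction}\label{sec:intro}

Each job $j$ of a set $N=\{1,\dots,n\}$ has to spend $a_j$ time units on machine $M_1$ and afterwards $b_j$ time units on machine $M_2$. Both machines are available from time $0$, each handles one job at a time, and operations cannot be interrupted. Let $S_j^i$ and $C_j^i$ be the starting and completion times of $j$ on $M_i$. Throughout the interval $[S_j^1,C_j^2)$, job $j$ holds $a_j$ units of storage, and the total amount held may never exceed the capacity $\Omega$. The objective is the makespan $\max_jC_j^2$. This is the PP-problem of \cite{KHKL}. We write $a_{\max}=\max_ja_j$ and $b_{\max}=\max_jb_j$.

The model differs from the classical flow shop with a buffer \cite{PK}, which restricts only the number of jobs waiting between the machines. It arises in the prefetching of media objects \cite{LHL}, in data gathering networks \cite{Ber} and in supply chains \cite{FSZ}. More general storage requirements are studied in \cite{ZKF}.

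The PP-problem is strongly NP-hard \cite{LHL}, and some instances have no optimal permutation schedule, i.e.\ none with the same job order on both machines \cite{FZ}. Without the storage constraint it is solved by Johnson's rule \cite{Joh}, whose makespan $C^J$ is therefore a lower bound. It is natural to ask how much storage makes the problem easy. Kononov, Memar and Zinder first showed that five times the longest operation is enough \cite{KMZ19}. In \cite{KMZ22} they gave an $O(n\log n)$ algorithm for
\begin{equation}\label{eq:old}
\Omega\ge 3.5a_{\max}+\max\{0.5a_{\max},b_{\max}\},
\end{equation}
and proved NP-hardness for $\Omega\ge\frac4{1+\delta}\max\{a_{\max},b_{\max}\}$ with any $\delta>0$. Kononov and Pakulich \cite{KP} then established the exact borderline with respect to the ratio of $\Omega$ to the longest operation.\footnote{This description of \cite{KP} is based on its published abstract.}

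The longest operation does not distinguish the two machines, although only the times on $M_1$ determine the storage requirements. This paper finds the borderline when the machines are bounded separately. For $A,B>0$, let $k=\lfloor\max\{A,B\}/\min\{A,B\}\rfloor$ and
\begin{equation}\label{eq:F}
F(A,B)=\begin{cases}
\max\{A+(k+2)B,\ 2A+\frac{2A}{k+1}\}, & 2B\le A,\\[3pt]
\max\{A+3B,\ \frac52A+B\}, & B\le A<2B,\\[3pt]
\max\{4A,\ A+2B\}, & A<B<2A,\\[3pt]
\max\{(k+3)A,\ A+B+\frac{2(B-A)}{k}\}, & 2A\le B.
\end{cases}
\end{equation}
For constants $\alpha,\beta>0$, let $PP(\alpha,\beta)$ be the PP-problem restricted to instances with $a_{\max}\le\alpha\Omega$ and $b_{\max}\le\beta\Omega$. Section~\ref{sec:hard} proves that $PP(\alpha,\beta)$ is NP-hard whenever $F(\alpha,\beta)>1$. Section~\ref{sec:alg} constructs a schedule of makespan $C^J$ in $O(n\log n)$ time whenever
\begin{equation}\label{eq:new}
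\Omega\ge F(a_{\max},b_{\max}).
\end{equation}
Together these results classify every problem $PP(\alpha,\beta)$.

The diagonal $\alpha=\beta$, where $F=4\alpha$, is the case settled in \cite{KP}, and no novelty is claimed for it. In general
\begin{equation}\label{eq:env}
F(A,B)\le 2A+B+\min\{A,B\},
\end{equation}
with equality exactly when $A/B$ or $B/A$ is an integer. Thus \eqref{eq:new} always requires less storage than \eqref{eq:old}. It also requires less than $3a_{\max}+b_{\max}$, unless $b_{\max}/a_{\max}$ is an integer. For example, the capacity $4a_{\max}$ suffices up to $b_{\max}=1.5a_{\max}$, and the required capacity tends to $2a_{\max}$ as $b_{\max}\to0$.

\section{NP-hardness}\label{sec:hard}

Consider a sequence of jobs, numbered by their positions, with $\sum a_j=\sum b_j$. As in \cite{KMZ22}, put
\[
R_0=0,\qquad R_j=\sum_{l\le j}(b_l-a_l).
\]
We call $R_{j-1}$ and $R_j$ the \emph{levels} before and after job $j$. The sequence is \emph{admissible} if $R_{j-1}\ge a_j$, or equivalently $R_j\ge b_j$, for all $j$. In that case
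\[
S_j^1=\sum_{l<j}a_l,\qquad S_j^2=\sum_{l<j}b_l
\]
is a permutation schedule without idle time that satisfies all constraints except possibly the storage constraint. At time $S_j^1$, the work left on $M_2$ for the jobs preceding $j$ equals $R_{j-1}$.

A job will be written as a pair $(a,b)$, and $U$ denotes the job $(1,0)$. Let $G$ be a set of jobs with integer processing times and $\sum b_j=\sum a_j+2=:C$. Suppose that exactly one job, $J_0$, has $a=0$, that another job $Z$ has $b=1$, and that all jobs except $Z$ have $b\ge3$. For an integer $W$, we call $G$ a \emph{gadget of weight $W$} if the following hold.
\begin{enumerate}
\item[(G1)] The jobs of $G$ and two copies of $U$ can be arranged in an admissible sequence whose schedule never uses more than $W-1$ units of storage.
\item[(G2)] Every schedule of $G$ with makespan $C$, in which $Z$ is last on $M_1$ and $M_1$ is idle for less than one time unit in total before $Z$, uses at least $W$ units at some moment.
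\end{enumerate}
In a schedule as in (G2), machine $M_2$ is never idle, so it begins with $J_0$. It ends with $Z$, because $Z$ leaves $M_1$ no earlier than $C-2$.

\begin{lemma}\label{lem:gadget}
Suppose that all jobs of some gadget of weight $W$ satisfy $\max\{2,a_j\}\le\alpha(W-1)$ and $b_j\le\beta(W-1)$. Then $PP(\alpha,\beta)$ is NP-hard and has an instance with no feasible schedule of makespan $C^J$.
\end{lemma}

\begin{proof}
We reduce from the NP-complete problem \textsc{Partition} \cite{GJ}: can positive integers $e_1,\dots,e_r$ with sum $2E$ be split into two sets of sum $E$? Multiply all processing times in $G$ by $E$, add the jobs $(e_l,0)$, and set $\Omega=(W-1)E$. This is an instance of $PP(\alpha,\beta)$ in which both machines have load $CE$.

If a partition exists, substitute its two halves for the two copies of $U$ in (G1). This preserves admissibility and does not increase the storage used, so the makespan $CE$ is attained.

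Conversely, take a feasible schedule of makespan $CE$. It has no idle time. Let $\sigma$ be the total length of the added jobs that precede the last gadget job on $M_1$. This gadget job leaves $M_1$ at time $(C-2)E+\sigma$, so it is $Z$ and $\sigma\le E$. Deleting the added jobs and applying (G2) gives $\sigma\ge E$. Hence a partition exists.

Finally, moving all added jobs to the end of the sequence in (G1) preserves admissibility, so $C^J=CE$ in all cases. Any no-instance of \textsc{Partition} thus proves the last assertion.
\end{proof}

Three families of gadgets are needed. Below, $m\ge1$ is fixed and the integers $x,y$ are sufficiently large compared with $m$. In each family, $\sum b_j=\sum a_j+2$ follows by direct summation.

\medskip\noindent\textbf{Gadget 1.}
Let $x$ be even and $3\le c\le x$. Put $L=(m+1)(x+2)$, $y=L-x+c$ and $l=(L-x)/2$. The jobs are $J_0=(0,x+1)$, $l$ copies of $J_+=(x,x+2)$, one job $J_-=(y,c)$, and $Z=(x,1)$. The weight is $W=y+(m+2)x$.

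For (G1), take the sequence $J_0,J_+^{\,l},U,J_-,Z,U$. Its levels are $x+1,x+3,\dots,L+1,L,x,1,0$, so it is admissible. Before $J_-$ starts, at most $m+2$ copies of $J_+$ are stored at a time. When $J_-$ starts, $m+1$ copies are unfinished, and when $Z$ starts, at most one is. The storage used is therefore at most $y+(m+1)x+2\le W-1$.

For (G2), let $J_-$ start on $M_1$ at time $t$, after $l'$ copies of $J_+$ and $\sigma<1$ units of idle time. The work left on $M_2$ for these copies and $J_0$ is $x+1+2l'-\sigma$. The successor of $J_-$ leaves $M_1$ no earlier than $t+y+x$, so this work is at least $y+x-c=L$. Hence $l'=l$, job $J_0$ is finished by time $t$, and the work equals $L+1-\sigma>L$. Thus at least $m+2$ copies of $J_+$ are stored together with $J_-$.

\medskip\noindent\textbf{Gadget 2.}
Put $\varepsilon=6m+4$. The jobs are $J_0=(0,x+y-\varepsilon)$, two copies of $J_+=(y,\,y+mx+\varepsilon+1)$, $2m+1$ copies of $J_-=(x,3)$, and $Z=(y+2\varepsilon,1)$. The weight is $W=2y+(m+2)x$. Let $t=2y+(m+1)x+1$.

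For (G1), take the admissible sequence $J_0,J_+,J_-^{\,m+1},J_+,U,J_-^{\,m},Z,U$. At time $t$ the first $J_+$ leaves $M_2$ and the first $U$ leaves $M_1$. The storage used is at most $2y+(m+1)x+1$ before $t$, at most $y+(m+2)x+1$ during $[t,t+x)$, and at most $2y+mx+2\varepsilon+2$ afterwards.

For (G2), observe that all copies of $J_-$ together need less than $\varepsilon$ time on $M_2$. So the first $J_+$ starts on $M_2$ before time $x+y$, and no $J_-$ can have left $M_1$ by its start. Consequently it directly follows $J_0$ and ends at time $t$. The second $J_+$ starts on $M_2$ before $t+\varepsilon$, and hence on $M_1$ before $t$. The jobs started on $M_1$ before $t$ have total length greater than $t-1$, so they include at least $m+2$ copies of $J_-$. Just before $t$, these copies and both copies of $J_+$ are stored.

\medskip\noindent\textbf{Gadget 3.}
Let $x$ be even, $x>4y+4$ and $c=y+x/2+1$. Take $J_0=(0,x/2-2)$ and three copies of $J_+=(y,c)$. If $3c\le2x$, add three copies of $J_-=(x,c)$ and $Z=(3c-x,1)$. Otherwise add four copies of $J_-$ and $Z=(4c-2x,1)$. No job has $a>x$. The weight is $W=3x+y$. In both (G1) and (G2), the $l$-th of the jobs $J_\pm$ to pass through $M_2$ leaves it at time $t_l=x/2-2+lc$, and
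\[
t_1=x+y-1,\qquad t_2=\tfrac32x+2y,\qquad t_3=2x+3y+1,\qquad t_4<3x+2y.
\]

For (G1), take $J_0,J_+,J_+,J_-,J_-,J_+,U,J_-$, then the fourth $J_-$ if there is one, then $Z,U$. The first eight levels are
\[
\tfrac x2-2,\quad x-1,\quad \tfrac32x,\quad \tfrac x2+c,\quad 2c-\tfrac x2,\quad 2c+1,\quad 2c,\quad 3c-x,
\]
and the sequence is admissible. Leave $J_0$ and $U$ out of the count. The fourth, fifth and sixth jobs start at times $x+2y\ge t_1$, $2x+2y\ge t_2$ and $t_3$, and each further job starts $x>c$ time units after its predecessor. So at most three jobs are stored at a time, and the storage used is at most $3x+2\le W-1$.

For (G2), the inequality $t_1<x+y$ forces the first two jobs after $J_0$ on $M_2$ to be copies of $J_+$. Since $t_4<3x+2y$, the first five jobs after $J_0$ on $M_1$ are three copies of $J_+$ and two of $J_-$. The sixth is a copy of $J_-$, and it starts before $2x+3y+1=t_3$. At that moment three copies of $J_-$ and a copy of $J_+$ are stored.

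\begin{theorem}\label{thm:hard}
If $F(\alpha,\beta)>1$, then $PP(\alpha,\beta)$ is NP-hard and has an instance with no feasible schedule of makespan $C^J$.
\end{theorem}

\begin{proof}
Let $k$ be as in \eqref{eq:F} for $(\alpha,\beta)$. Some applicable row of the following table has $F(\alpha,\beta)$ in its last column.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|l|l}
\text{range}&\text{gadget}&m&\text{parameters}&\text{weight}\\\hline
\beta\le\alpha&1&k&x=\beta,\ c=\alpha-k\beta&\alpha+(k+2)\beta\\
2\beta\le\alpha&1&k+1&x=\alpha/(k+1),\ c=0&2\alpha+2\alpha/(k+1)\\
\frac12\alpha<\beta<\frac34\alpha&3&-&x=\alpha,\ y=\beta-\alpha/2&\frac52\alpha+\beta\\
\alpha<\beta<2\alpha&1&1&x=\alpha,\ c=0&4\alpha\\
\alpha<\beta<2\alpha&2&1&x=\alpha,\ y=\beta-\alpha&\alpha+2\beta\\
2\alpha\le\beta&2&k-1&x=y=\alpha&(k+3)\alpha\\
2\alpha\le\beta&2&k&x=(\beta-\alpha)/k,\ y=\alpha&\alpha+\beta+2(\beta-\alpha)/k
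\end{array}
\]
Multiply the parameters in this row by a large number $\lambda$, and change them by $O(1)$ to obtain integers that meet the conditions of the gadget. Then $a_j\le\lambda\alpha+O(1)$ and $b_j\le\lambda\beta+O(1)$ for all jobs, while $W=\lambda F(\alpha,\beta)+O(1)$. Since $F(\alpha,\beta)>1$, Lemma~\ref{lem:gadget} applies for a sufficiently large constant $\lambda$.
\end{proof}

\section{Polynomial-time algorithm}\label{sec:alg}

Let $A=a_{\max}$ and $B=b_{\max}$. If either is zero the problem is trivial, so rescale the instance to have $\min\{A,B\}=1$. Write $\max\{A,B\}=k+f$, where $k$ is an integer and $0\le f<1$. Put $g=1-f$ and
\[
\kappa=\begin{cases}1/2,&A\ge B,\ k=1,\\ 2/(k+1),&A\ge B,\ k\ge2,\\ 1,&A<B,\ k=1,\\ 2/k,&A<B,\ k\ge2,\end{cases}
\qquad \eta=\min\{f,\kappa g\},\qquad \tau=1-\eta.
\]
Then $\eta\le\frac12\le\tau$ and $F(A,B)=2A+B+\tau$. It suffices to treat the capacity $\Omega=2A+B+\tau$.

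Call $j$ an \emph{up-job}, with \emph{gain} $\Delta_j=b_j-a_j$, if $a_j<b_j$. Otherwise call it a \emph{down-job}, with \emph{drop} $d_j=a_j-b_j$. Up-jobs have $a_j\le1$ and down-jobs have $b_j\le1$. A job is \emph{thick} if $\min\{a_j,b_j\}>\tau$, and \emph{thin} otherwise.

Johnson's order lists the up-jobs by non-decreasing $a_j$ and then the down-jobs by non-increasing $b_j$. With the jobs numbered in this order, the optimal makespan without the storage constraint is \cite{Joh}
\[
C^J=\max_h\Big(\sum_{l\le h}a_l+\sum_{l\ge h}b_l\Big).
\]
The idle times $I_1=C^J-\sum a_j$ and $I_2=C^J-\sum b_j$ are filled with the auxiliary jobs of \cite{KMZ22}. The set $X$ consists of $\lceil I_2/B\rceil$ equal jobs $(0,I_2/|X|)$, and $Y$ consists of $\lceil I_1/A\rceil$ equal jobs $(I_1/|Y|,0)$. In $N'=X\cup N\cup Y$ both machines have load $C^J$, and the maxima $A$ and $B$ are unchanged. By the formula for $C^J$, listing $X$, then $N$ in Johnson's order, then $Y$ gives an admissible Johnson order of $N'$.

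It is enough to find an admissible sequence of $N'$ whose schedule respects the capacity. As in \cite{KMZ19,KMZ22}, and in the related stock size problem \cite{KKRW}, the level is kept low by interleaving up-jobs and down-jobs. The exact bound comes from the rules for choosing them.

First, a sequence $T$ of down-jobs, the \emph{tail}, is reserved for the end. Start with $T$ empty and let $s$ denote its current total drop. While $s<1$, choose a job of largest drop among the unused down-jobs with $b_j\le s$, and put it at the front of $T$. Such a job exists. Indeed, some level of Johnson's order is at least $A\ge1$, so the total drop of all down-jobs is at least $1$. Moreover, the last unused down-job in that order has $b_j\le s$ by admissibility. The tail has the following properties.
\begin{enumerate}
\item[(T1)] Its total drop lies in $[1,1+A)$. Without its first job, the total drop is less than $1$.
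\item[(T2)] Once a job $j$ has been added, $s\ge b_j+d_j=a_j$. In particular, all tail jobs except the first have $a_j<1$.
\end{enumerate}

The sequence is now built from left to right. Let $R$ be the current level, $P$ the set of unplaced up-jobs, and $Q$ the set of unplaced down-jobs outside $T$. An up-job $p$ is \emph{eligible} if $a_p\le R$. Let $\rho$ be the least non-negative level from which all jobs of $P$ can be placed consecutively, each being eligible in its turn. At level $1$ every up-job is eligible. Therefore, if $P\neq\emptyset$,
\begin{equation}\label{eq:rho}
\rho\le\max_{p\in P}a_p\le1,\qquad\text{and}\qquad \rho\le\max\{a_p,1-\Delta_p\}\quad\text{for every }p\in P.
\end{equation}
A down-job $q$ \emph{fits} if
\[
R-d_q\ge\max\{b_q,\rho\}.
\]
In particular, it fits if $R\ge a_q+\rho$. The rules below specify which down-jobs are \emph{candidates}, and the priorities of the jobs. Ties are broken in a fixed way.

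\medskip\noindent\textbf{Rules for $A\ge B=1$.}
\begin{itemize}
\item A down-job is \emph{big} if $a_j>A-\eta$; note that $A-\eta\ge k$. List the jobs of $Q$ that are not big, then the big jobs of $Q$ by non-decreasing $b_j$, then $T$. The only candidate is the first unplaced job of this list. By (T2), the big jobs are consecutive in the list.
\item An up-job is \emph{steep} if $\Delta_j>\tau$, which implies $a_j<\eta$. It is \emph{plain} if it is neither steep nor thick. The priority order is: plain jobs, then thick jobs by non-increasing $a_j$, then steep jobs.
\end{itemize}

\noindent\textbf{Rules for $B>A=1$.}
\begin{itemize}
\item An up-job is \emph{long} if $b_j>B-\eta$, and \emph{short} otherwise; note that $B-\eta\ge k$. The priority order is: short jobs, then long jobs by non-decreasing $a_j$.
\item The candidates are the jobs of $Q$. If $k=1$, their priority order is by non-decreasing $b_j$.
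\item If $k\ge2$, the thin jobs of $Q$ come first, by non-increasing $a_j$. Put $\gamma=\eta/3$. A thick job of $Q$ is \emph{light} if $a_j\le1-\gamma$, and \emph{heavy} otherwise. Each of these two classes is ordered by non-increasing drop. The heavy class precedes the light class if and only if its total drop is at least $(k+1)\gamma$. This test is made for the current $Q$ at the beginning and after the placement of each up-job.
\end{itemize}

A \emph{block} is a maximal run of consecutive up-jobs in the sequence.

\begin{algorithm}[H]
\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE Construct $N'$ and $T$; start with the empty sequence and $R=0$.
\WHILE{$P\cup Q\ne\emptyset$}
\IF{some candidate fits}
\STATE append the fitting candidate of highest priority;
\ELSE
\STATE append the eligible up-job of highest priority;
\ENDIF
\STATE update $P$, $Q$, $R$ and $\rho$;
\ENDWHILE
\STATE Append the unplaced jobs of $T$ in their order.
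\IF{$A\ge B$}
\STATE in each block, reverse the order of the thick jobs that were chosen at a level $R\ge1$, leaving the last job of the block in place;
\ENDIF
\RETURN the schedule of the sequence, with $X\cup Y$ deleted.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:adm}
Algorithm~\ref{alg} arranges all jobs of $N'$ in an admissible sequence.
\end{lemma}

\begin{proof}
The inequality $R\ge\rho$ holds initially, because Johnson's order is admissible. A fitting down-job preserves it by definition. So does an eligible up-job, since moving it to the front of a valid order of $P$ does not lower the level at which any other job is placed. Hence an eligible job exists whenever $P\ne\emptyset$.

If $P=\emptyset$, the level equals the total drop of the unplaced jobs. Then every job of $Q$ fits by (T1), and the tail jobs can be placed in their order by construction. Finally, at levels $R\ge1$ all up-jobs are eligible and are chosen in priority order. The jobs reversed in a block are therefore consecutive, and they remain eligible.
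\end{proof}

\begin{theorem}\label{thm:opt}
Under condition \eqref{eq:new}, Algorithm~\ref{alg} returns a feasible schedule of makespan $C^J$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:adm}, only the storage constraint needs to be checked. Number the jobs of $N'$ by their final positions, and let $w_h=R_{h-1}-a_h=R_h-b_h$. Write $a[x,y]$ and $b[x,y]$ for sums over the positions $x,\dots,y$.

The jobs stored at any moment occupy consecutive positions $i,\dots,j$, with $S_j^1<C_i^2$. Suppose that $a[i,j]>\Omega$ for such a group. Then $i<j$. Call the jobs strictly between $i$ and $j$ \emph{inner}. For $i\le h<j$ we have $C_i^2=C_h^2-b[i+1,h]$, $S_j^1=C_h^1+a[h+1,j-1]$ and $C_h^2-C_h^1=R_h$. Hence
\begin{equation}\label{eq:win}
b[i+1,h]+a[h+1,j-1]<R_h\qquad(i\le h<j).
\end{equation}
In particular,
\begin{gather}
a[i+1,j-1]<R_i,\qquad \Omega<a_i+R_i+a_j=R_{i-1}+b_i+a_j,\label{eq:load}\\
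b[i+1,h-1]+a[h+1,j-1]<w_h\quad\text{for every inner job }h.\label{eq:wait}
\end{gather}
We derive a contradiction for each of the two sets of rules.

\medskip\noindent\textbf{(a) $A\ge B=1$.}
Here $\Omega=2A+1+\tau\ge A+k+2$ and $(k+1)\eta\le2g$. Also $(A+2)\eta\le(k+3)\eta\le2g+2f=2$.

Let $p$ be the last job of a block, $q=p+1$ the down-job after it, and $\rho_p$ the value of $\rho$ when $p$ was chosen. Job $q$ did not fit at that time, and $\rho_p\le1-\Delta_p$ by \eqref{eq:rho}. Thus
\begin{equation}\label{eq:block}
R_{p-1}<d_q+\max\{b_q,\rho_p\},\qquad R_q<\max\{b_q+\Delta_p,1\}.
\end{equation}
It follows that $R_q<2$ and $R_p=R_q+d_q<A+1$. So every level is below $A+1$, and the level after any down-job is below $2$. Now \eqref{eq:load} gives
\[
a_i>\tau,\qquad R_{i-1}>A+\tau\ge2,\qquad a_j>A-\eta.
\]
In particular, $j$ is a big down-job.

\smallskip\textbf{Case 1(a): $i$ is an up-job.}
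Then $i$ is thick and was chosen at a level of at least $1$. Let $p$ be the last job of its block, and let $q=p+1\le j$. Since $R_{p-1}>A+\tau>d_q+b_q$, inequality \eqref{eq:block} yields
\[
A+\tau<R_{p-1}<d_q+\rho_p.
\]
Hence $q$ is big and $\rho_p>\tau$. By \eqref{eq:rho}, no steep job was unplaced when $p$ was chosen. No plain job was unplaced when $i$ was chosen. Therefore $i,\dots,p$ and all later up-jobs are thick. The priorities and the reversal give
\[
\rho_p\le a_p,\qquad a_p\le a_i\le a_h\quad(i<h<p).
\]

Suppose that $j=q$. If at most $k$ jobs lie strictly between $i$ and $p$, then $a[i,j]\le k+2+A\le\Omega$. Otherwise \eqref{eq:wait} gives $a[i+1,p-1]\le b[i+1,p-1]<w_p<A$. Then $a_p\le a_i<A/(k+1)$, and
\[
a[i,j]<2A+\frac{2A}{k+1}=2A+2-\frac{2g}{k+1}\le\Omega.
\]

Suppose that $j>q$. We have $R_q<\rho_p+\Delta_p\le b_p\le1$. By \eqref{eq:win} with $h=q$, it follows that $i=p$ and $a[q+1,j-1]<1$. A down-job between the big jobs $q$ and $j$ would be big, with $a>1$. So only thick up-jobs lie between them, and at most one of these. Since $a_j>1>R_q$, there is exactly one, and
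\[
a_{q+1}+a_j\le a_{q+1}+R_{q+1}=R_q+b_{q+1}<2.
\]
Thus $a[i,j]<1+A+2\le\Omega$. Each possibility contradicts $a[i,j]>\Omega$.

\smallskip\textbf{Case 2(a): $i$ is a down-job.}
Since $R_{i-1}>2$, job $p=i-1$ is an up-job, chosen at a level above $1$. By \eqref{eq:load}, $a_i+R_i>A+1+\tau$. As $R_i<2$, job $i$ is big, and $R_i>1+\tau$. By \eqref{eq:block}, $b_i>\tau$ and $p$ is steep. All later up-jobs are therefore steep, and $\rho<\eta$ from then on. Moreover,
\[
1+\tau=\Omega-2A<a[i+1,j-1]<2.
\]

Suppose that all inner jobs are up-jobs. Their total gain is $R_{j-1}-R_i<A-\tau$, and each has $a_h\le\eta\Delta_h/\tau$. Thus $a[i+1,j-1]\le\eta(A-\tau)/\tau\le1+\tau$, where the last inequality is equivalent to $(A+2)\eta\le2$. This is a contradiction.

So some inner job is a down-job. Any such job lies between two big jobs and has $a>k$. Hence $k=1$ and there is exactly one. Now $2\eta\le g$, that is, $A+\eta\le1+\tau$. Every down-job therefore fits at levels above $1+\tau$, and the inner down-job is $i+1$. Both $i$ and $i+1$ precede the big job $j$, so neither is in $T$, and $b_{i+1}\ge b_i>\tau$.

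The other inner jobs are steep, and their total $a$ exceeds $1+\tau-A\ge\eta$. So there are at least two of them, including $i+2$ and $i+3$. But
\[
R_{i+2}>(1+\tau)-A+\tau+\tau\ge\eta+2\tau=1+\tau,
\]
so the algorithm would have put a down-job in position $i+3$.

\medskip\noindent\textbf{(b) $B>A=1$.}
Here $\Omega=B+3-\eta\ge k+3$, so there are at least $k+2$ inner jobs. By \eqref{eq:load}, $R_i>B+\tau\ge k+1$. Also $\eta\le g$, $k\eta\le2g$ and $(k+1)\eta\le2g+f=1+g$. Three observations will be used.
\begin{enumerate}
\item[(B1)] At a level $R\ge2$, the set $Q$ is non-empty by (T1), and all its jobs fit. So the job of $Q$ with highest priority is chosen.
\item[(B2)] When a long job $p$ is chosen, $\rho\le a_p$ by \eqref{eq:rho}, and every unplaced short job has $a>R_{p-1}$.
\item[(B3)] Long jobs and tail jobs have $w_h<1$. For a tail job, $w_h\le R_h<1$. If a long job is chosen while $Q\ne\emptyset$, no job of $Q$ fits, so $R_{h-1}<1+\rho\le1+a_h$. If $Q=\emptyset$, then $R_h<2$ and $b_h>1$.
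\end{enumerate}
Call $\delta_h=1-a_h$ the \emph{deficit} of $h$. If $u\ge0$ satisfies $R_i\le B+1-u$, then \eqref{eq:load} implies
\begin{gather}
u+\delta_i+\delta_j<\eta,\label{eq:O1}\\
\text{any $k+2$ inner jobs have total deficit greater than }g+u.\label{eq:O2}
\end{gather}
Note that \eqref{eq:O1} gives $a_j>\tau$.

\smallskip\textbf{Case 1(b): $i$ is an up-job.}
We have $R_{i-1}+b_i>B+1+\tau$ by \eqref{eq:load}, and $R_{i-1}<2$ by (B1). So $i$ is long and $R_{i-1}>1+\tau$. By (B2), all later up-jobs are long, and by the priorities their deficits are at most $\delta_i$.

Let $Q_0$ be the set $Q$ when $i$ was chosen. It is non-empty because $R_i>2$. No $q\in Q_0$ fitted, although $R_{i-1}>a_q$. Hence $1+\tau<R_{i-1}<d_q+a_i$, which gives
\[
d_q>\tau,\qquad b_q<\eta,\qquad R_i<B+d_q\qquad(q\in Q_0).
\]
We may therefore take $u=1-\min_{q\in Q_0}d_q$. All jobs of $Q_0$ are thin and have deficit at most $u$.

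\smallskip\textbf{Case 1.1(b): no inner job is an up-job.}
Every inner job has drop at least $1-u$. This is clear for jobs of $Q_0$. If an inner job $h$ is in $T$, then so is $j$. When $h$ was added to $T$, we had $s\ge a_j>\tau\ge\eta$ by (T2), so any job of $Q_0$ could have been added instead. Hence $d_h\ge1-u$ as well. Consequently
\[
1-\delta_j\le R_{j-1}\le B+1-u-(k+2)(1-u)=(k+1)u-g.
\]
Thus $(k+1)u+\delta_j\ge1+g\ge(k+1)\eta$, contrary to \eqref{eq:O1}.

\smallskip\textbf{Case 1.2(b): some inner job is an up-job.}
Let $p$ be the first one.

Let $k=1$. Then at least two inner jobs belong to $Q_0$. Indeed, $i+1\in Q_0$ by (B1), and if $p>i+2$ then also $i+2\in Q_0$. If $p=i+2$, then $w_{i+3}>b_p>1$ by \eqref{eq:wait}, so $i+3\in Q_0$ by (B3). Applying \eqref{eq:O2} to these two jobs and $p$ gives $2u+\delta_i>g+u$. Hence $u+\delta_i>g\ge\eta$, contrary to \eqref{eq:O1}.

Let $k\ge2$. Then $R_p\ge b_p>2$, so $p+1\in Q_0$. This job did not fit when $p$ was chosen, so $w_p<a_{p+1}$ by (B2). By \eqref{eq:wait}, $j=p+1$. Therefore $i+1,\dots,i+k+1$ are inner jobs from $Q_0$. Each of the first $k$ of them is immediately followed by another fitting job of $Q_0$. It was thus chosen at a level above $\rho+2\tau\ge\rho+1$, where all of $Q$ fits. By the priorities, its deficit is at most $\delta_j$. Applying \eqref{eq:O2} to $i+1,\dots,i+k+1$ and $p$ gives $k\delta_j+u+\delta_i>g+u$. Since $u\ge\delta_j$,
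\[
u+\delta_i+\delta_j\ge\tfrac2k(k\delta_j+\delta_i)>\tfrac{2g}k\ge\eta,
\]
again contrary to \eqref{eq:O1}.

\smallskip\textbf{Case 2(b): $i$ is a down-job.}
As $R_i>2$, job $i$ is not in $T$. Let $p$ be the last up-job before $i$, and consider the moment when $p$ was chosen. Job $i$ did not fit, so
\[
B+\tau<R_i\le R_{p-1}+\Delta_p-d_i<\max\{b_i,\rho\}+\Delta_p.
\]
Hence $\Delta_p>B-\eta$. So $p$ is long, and $\rho\le a_p<\eta\le\tau$. The same inequality now shows that $i$ is thick.

Let $K$ be the set of thick jobs in $Q$ at that moment, and let $v=1-R_{p-1}$. No job of $K$ fitted, although its $b$ exceeded $\rho$. So every job of $K$ has deficit less than $v$, and in particular $v>0$. By (B2), every unplaced short job also has deficit less than $v$. Let $D\ge d_i$ be the total drop of $p+1,\dots,i$. Then we may take $u=v+D$, and \eqref{eq:O1} becomes
\begin{equation}\label{eq:v}
v+D+\delta_i+\delta_j<\eta.
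\end{equation}
It follows that the jobs of $K$ and the unplaced short jobs have $a>\frac12$ and $b>\frac12$. The drops in $K$ are less than $\frac12$. By (B1), the jobs $p+1,\dots,i$ were chosen in priority order. So every job after $i$ is in $K$, short, long, or in $T$.

\smallskip\textbf{Case 2.1(b): $k=1$.}
By (B1), $i+1\in K$ and $b_{i+1}\ge b_i$. Hence $\delta_{i+1}\le1-b_i\le\delta_i+D$.

Suppose that $i+2$ is in $K$ or short. Then $w_{i+3}>b_{i+1}+b_{i+2}>1$, so by (B3) job $i+3$ is also in $K$ or short. By \eqref{eq:v}, the three jobs $i+1,i+2,i+3$ have total deficit less than $\delta_i+D+2v<g+v$. This contradicts \eqref{eq:O2}.

So $h=i+2$ is long or in $T$. It was placed at the level $R_{i+1}>\frac32$, where any job of $K$ fits and any short job is eligible. Hence only long jobs and tail jobs were left. By \eqref{eq:wait} and (B3), $b_{i+1}+b_h<w_{i+3}<1$. Thus $b_h<\frac12$, so $h$ is not long and must be the first job of $T$. Since $R_h<1$, we have $d_h>\frac12$.

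The jobs $i+3$ and $j\ge i+4$ are in $T$ too. When $i+3$ was added to $T$, we had $s\ge a_j>\frac12>b_h$, and so $d_{i+3}\ge d_h>\frac12$. This addition made $s>1$. Hence $h$ would never have been added to $T$, a contradiction.

\smallskip\textbf{Case 2.2(b): $k\ge2$.}
We first show that $i,\dots,j$ were all chosen at levels of at least $2$. If not, let $q$ be the first of them with $R_{q-1}<2$. The jobs strictly between $i$ and $q$ are in $K$. Their total $b$ is less than $2$ by \eqref{eq:win}, and their total drop exceeds $1$ because $R_i>3$. So there are exactly three of them. As there are at least four inner jobs, $q$ is inner, and $w_q>\frac32$ by \eqref{eq:wait}. If $q$ is in $K$ or short, this contradicts $a_q>\frac12$. Otherwise it contradicts (B3).

By (B1), the jobs $i,\dots,j$ thus belong to $K$ and are consecutive in its priority order. Note that $(k+1)\gamma\le2(k+1)g/(3k)\le g$. If at most one inner job were light, any $k+2$ inner jobs would have total deficit less than $(k+1)\gamma+v\le g+v$, contrary to \eqref{eq:O2}. So at least two inner jobs are light, and $v>\gamma$.

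Since each class is consecutive in the priority order, $i$ or $j$ is light. As $\eta=3\gamma$, inequality \eqref{eq:v} shows that exactly one of them is light, and that
\[
D<\gamma,\qquad v<2\gamma.
\]
There are exactly $k+2$ inner jobs. Otherwise \eqref{eq:load} would give $(k+3)(1-v)<B+1-v$, and so $(k+2)v>1+g\ge3(k+1)\gamma$, which is impossible for $v<2\gamma$.

The class of $i$ comes first in the priority order, and all its members after $i$ are inner. Each of them has drop at most $d_i\le D<\gamma$.

If $i$ is heavy, at most $k$ inner jobs are heavy. The heavy jobs of $K$ then have total drop at most $D+kD<(k+1)\gamma$, so their class would not have come first.

If $i$ is light, the heavy jobs of $K$ have total drop less than $(k+1)\gamma$, since their class comes second. The level $R_i$ is at most the total drop of all later down-jobs, whether light, heavy or in $T$. Together with \eqref{eq:load} and (T1), this gives
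\[
k+1+\gamma\le\Omega-a_i-a_j<R_i<(k+2)\gamma+(k+1)\gamma+2.
\]
Hence $(2k+2)\gamma>k-1$, which is impossible for $\gamma\le\frac16$ and $k\ge2$.

\medskip
All cases are contradictory, so the capacity is respected. Deleting $X\cup Y$ leaves a feasible schedule of makespan at most $C^J$, and $C^J$ is a lower bound.
\end{proof}

It remains to bound the running time, counted in arithmetic operations, including rounding. Equal auxiliary jobs are stored as one record with a multiplicity, so there are at most $n+2$ records. If $X$ or $Y$ has more than one job, each of its jobs changes the level by more than $\frac12$. In particular, $T$ contains at most two jobs of $Y$, and it can be built with a heap in $O(n\log n)$ time.

One iteration of the loop takes $O(\log n)$ time. By the exchange argument in Lemma~\ref{lem:adm}, $\rho$ is the maximum of $a_l-\sum_{h<l}\Delta_h$ over $P$ in Johnson's order, and a balanced tree maintains this maximum under deletions. Each priority class can be kept sorted by one of $a$, $b$, $d$. It then splits into at most two segments, on each of which eligibility or fitting is a single upper bound on $a$ or on $d$. Trees storing the minima of $a$ and $d$ therefore find the required job.

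The number of auxiliary jobs need not be $O(n)$, so runs of them are placed in one step, as in \cite{KMZ22}.
\begin{itemize}
\item If $A\ge B$, then $I_1\le nB$ gives $|Y|\le n$, and there are $O(n)$ blocks. Let $q$ be the candidate during a block. While $1\le R<d_q$, a choice of a job from $X$ is repeated until $X$ is exhausted or $R$ reaches $d_q$. One division gives the length of this run. Since $q$ fits once $R\ge d_q+1$, the block contains at most four other jobs of $X$.
\item If $A<B$, then $I_2\le nA$ gives $|X|\le n$, and there are $O(n)$ up-jobs. While $R\ge2$, a choice of a job from $Y$ is repeated until these jobs run out or $R$ falls below $2$. At most four more of them are placed before the next up-job or the tail.
\end{itemize}
So $O(n)$ steps suffice, and Theorem~\ref{thm:opt} yields the following.

\begin{theorem}\label{thm:main}
If $\Omega\ge F(a_{\max},b_{\max})$, the optimal makespan of the PP-problem equals $C^J$, and an optimal permutation schedule can be found in $O(n\log n)$ time.
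\end{theorem}

The function $F$ is homogeneous and continuous, and its linear pieces have non-negative coefficients. It is therefore non-decreasing in both arguments, and Theorems~\ref{thm:hard} and~\ref{thm:main} give the classification.

\begin{cor}
For all $\alpha,\beta>0$, the problem $PP(\alpha,\beta)$ is solvable in $O(n\log n)$ time if $F(\alpha,\beta)\le1$, and is NP-hard otherwise.
\end{cor}

The same classification holds if only permutation schedules are allowed, because both Algorithm~\ref{alg} and the yes-instances in Lemma~\ref{lem:gadget} use such schedules. It also settles all linear conditions on the capacity.

\begin{cor}
Let $\mu,\nu\ge0$. The PP-problem restricted by $\Omega\ge\mu a_{\max}+\nu b_{\max}$ is solvable in $O(n\log n)$ time if $\mu\ge2$, $\nu\ge1$ and $\mu+\nu\ge4$, and is NP-hard otherwise.
\end{cor}

\begin{proof}
The three inequalities imply $\mu A+\nu B\ge2A+B+\min\{A,B\}$, so \eqref{eq:env} and Theorem~\ref{thm:main} apply. If the first, second or third inequality fails, take $(A,B)=(k,1)$, $(1,k)$ or $(1,1)$ respectively, with $k$ a large integer. Equality then holds in \eqref{eq:env}, and $\mu A+\nu B<F(A,B)$. Some multiple $(\alpha,\beta)$ of $(A,B)$ satisfies $\mu\alpha+\nu\beta\le1<F(\alpha,\beta)$. The restricted problem thus contains the NP-hard problem $PP(\alpha,\beta)$.
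\end{proof}

\section{Conclusion}

The function \eqref{eq:F} is the least capacity that guarantees Johnson's makespan under given bounds on the processing times of the two machines. It is also the exact borderline between the polynomially solvable and the NP-hard cases. This strengthens the sufficient condition of \cite{KMZ22} for every ratio $b_{\max}/a_{\max}$ and extends the borderline of \cite{KP} to two parameters. The reduction given here proves NP-hardness in the ordinary sense, and it leaves open whether every problem $PP(\alpha,\beta)$ with $F(\alpha,\beta)>1$ is strongly NP-hard. Another question is how the worst-case ratio of the optimal makespan to $C^J$ grows as the capacity falls below $F$.

\end{document}
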